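\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\wor}{\mathrm{wor}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sT}{\mathsf{T}}

\begin{document}

\title{Exact differential approximation thresholds for shift-invariant CSPs
with signed weights, under the randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
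\maketitle

\hrule
\begin{abstract}
\noindent
The differential ratio locates a solution between the worst and the best
solution values. A tight hardness result for this ratio must therefore control
every solution of a yes-instance, including the worst one. We develop a
reduction that does so.

We attach a computable number $\alpha(\cL)$ to each linear space $\cL$ of
$k$-ary constraints over $\mathbb{Z}_q$ that has a rational basis. Our main
result concerns the case where the constraints are invariant under a common
shift of their arguments. Assuming the randomized Exponential Time Hypothesis
(ETH), no polynomial-time algorithm for $\mathsf{CSP}(\cL)$ then achieves a
constant differential ratio greater than $\alpha(\cL)$. A randomized
polynomial-time algorithm achieves every smaller constant. In particular, this
determines the threshold of $\mathsf{k\,CSP}(\cE_q)$ for all $k$ and $q$.
Under the same hypothesis, if the constraints are also balanced pairwise
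independent and $\cL$ is closed under translations, then the guarantee given by
the average solution value is optimal.

The reduction combines free games, orthogonal arrays and an invariance principle
for Gaussian polynomials. It uses neither Unique Games nor the PCP theorem.
\end{abstract}
\hrule

\section{Introduction}

Fix two integers $k,q\geq2$ and let $\Sigma=\mathbb{Z}_q$. A {\em linear family}
$\cL$ is the real span of finitely many rational-valued functions on $\Sigma^k$.
An instance $I$ of $\mathsf{CSP}(\cL)$ asks to maximize over $\Sigma^n$ a function
\[
v(I,x)=\sum_c P_c(x_{J_c}),
\]
where each $P_c$ belongs to $\cL$ and each $J_c=(i_1,\ldots,i_k)$ consists of
distinct indices. Weights, of either sign, are absorbed into the functions
$P_c$. These are rational when $I$ is the input of an algorithm.

Following Culus and Toulouse \cite{CT24}, we denote by $\cE_q$ the set of
{\em shift-invariant} functions, which satisfy $P(y_1+a,\ldots,y_k+a)=P(y)$ for
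all $a\in\Sigma$. The $k$-ary ones form a linear family, which defines the problem
$\mathsf{k\,CSP}(\cE_q)$. We denote by $\cI_q^t$ the set of {\em balanced
$t$-wise independent} functions, whose mean is unaffected by fixing any $t$
arguments.

Linear families also describe all positively weighted CSPs with literals. Indeed, the
translates $P(\cdot+b)$, $b\in\Sigma^k$, of a function $P$ add up to a constant.
Up to a constant, $-P$ is thus a sum of translates of $P$. Shift-invariant
examples include the equations $x_i-x_j\equiv b\bmod q$, all linear equations
whose coefficients sum to zero, and the all-equal and not-all-equal
constraints on literals.

\subsection{Differential approximability of CSPs}

Let $\opt(I)$ and $\wor(I)$ be the largest and the smallest value of
$v(I,\cdot)$, and let $\diam(I)=\opt(I)-\wor(I)$. The {\em differential ratio}
of $x$ is $(v(I,x)-\wor(I))/\diam(I)$, with $0/0=1$. The {\em average
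differential ratio} of $I$ is the mean of this ratio over $\Sigma^n$. An
algorithm {\em achieves the ratio $\rho$} if, on every instance, it returns a
solution of ratio at least $\rho$ with probability at least $2/3$. The
{\em threshold} of a problem is the supremum of the constant ratios achieved in
randomized polynomial time.

Nesterov \cite{N98} obtained the ratio $2-\pi/2$ for Boolean 2-CSPs. Culus and
Toulouse \cite{CT24} derived from it, by means of pairs of arrays, the ratio
$(2-\pi/2)/(q-1)^2$ for 2-CSPs over $\Sigma$. They improved this ratio for
$\mathsf{2\,CSP}(\cE_q)$ and several small $q$. They also bounded the average
differential ratio using orthogonal arrays, and asked what this ratio says about
computational complexity.

On the negative side, the usual approach is to find hard instances with a
non-negative objective function, and to bound $\wor(I)$ by $0$. This applies to
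Chan's theorem \cite{C16}. It also applies to the hardness of the positive
semidefinite Grothendieck problem \cite{BRS15}, which gives the upper bound
$2/\pi$ for Boolean 2-CSPs. Likewise, the hardness of the $\infty\to4$ matrix norm
\cite{BV11} excludes any constant ratio for Boolean 4-CSPs.

\subsection{Approximability of CSPs and semidefinite programming}

For the standard ratio, Raghavendra \cite{R08} showed that a single semidefinite
relaxation is optimal for all CSPs. His theorem assumes the Unique Games
Conjecture, a proof of which has recently been released \cite{O26}. The reduction
turns an instance $I$ and a solution $X$ of the relaxation into a dictatorship
test.

This does not settle the differential case. A differential guarantee becomes
weaker when $\wor(I)$ decreases, so the reduction must also prevent yes-instances
from having very bad solutions. Now, each good labeling of a unique game gives
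access to its own sample of $X$, and a solution may combine several of these
samples. We build instances in which all solutions have access to the same single
sample.

\subsection{Obtained approximation bounds}

\begin{definition}\label{def-pseudo}
A {\em pseudo-solution} $X$ of $I$ consists of:
\begin{enumerate}
\item a unit vector $u_0$ and, for each $i\in[n]$, pairwise orthogonal vectors
$u_{i,a}$, $a\in\Sigma$, whose sum is $u_0$;
\item for each constraint $c$, with $J_c=(i_1,\ldots,i_k)$, a signed measure $X_c$
on $\Sigma^k$ whose marginal on any two positions $l\neq l'$ is
$(a,b)\mapsto\langle u_{i_l,a},u_{i_{l'},b}\rangle$.
\end{enumerate}
We denote by $I^X$ the CSP instance whose variables take as values maps
$\varphi_i:\Sigma\to\Sigma$, with the objective function
\[
v(I^X,\varphi)=\sum_c\sum_{\xi\in\Sigma^k}X_c(\xi)\,
P_c\big(\varphi_{i_1}(\xi_1),\ldots,\varphi_{i_k}(\xi_k)\big).
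\]
Finally, we set
\[
\alpha(\cL)=\inf_{I,X}\ \frac{\opt(I)-\wor(I^X)}{\opt(I^X)-\wor(I^X)},
\]
where $I$ ranges over the instances of $\mathsf{CSP}(\cL)$ and $X$ over their
pseudo-solutions.
\end{definition}

Constant maps $\varphi_i$ give back the solutions of $I$. Hence
$\wor(I^X)\leq\wor(I)\leq\opt(I)\leq\opt(I^X)$, and $\alpha(\cL)\in[0,1]$.

The {\em randomized ETH} \cite{IPZ01} states that, for some $c>0$, no
bounded-error algorithm decides $\mathsf{3\,Sat}$ on $n$ variables in time $O(2^{cn})$.

\begin{theorem}\label{thm-main}
Let $\cL$ be a linear family and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Assume $\cL\subseteq\cE_q$ and the randomized ETH. Then no randomized
polynomial-time algorithm for $\mathsf{CSP}(\cL)$ achieves the ratio
$\alpha(\cL)+\varepsilon$.
\item[(ii)] Some randomized polynomial-time algorithm for $\mathsf{CSP}(\cL)$
achieves the ratio $\alpha(\cL)-\varepsilon$. Moreover, $\alpha(\cL)$ can be
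computed to any precision from a rational basis of $\cL$.
\end{enumerate}
\end{theorem}

Part (i) is our main contribution, and part (ii) shows that it is tight. Thus,
under the randomized ETH, the threshold of every shift-invariant linear family
is $\alpha(\cL)$, which may be zero. Table~\ref{tab} lists some consequences.

\begin{table}[h]\centering\small
\begin{tabular}{l|l}
Problem & Threshold\\\hline
$\mathsf{CSP}(\cL)$ with $\cL\subseteq\cE_q$, e.g.\ $\mathsf{k\,CSP}(\cE_q)$
 & $\alpha(\cL)$\\
$\mathsf{CSP}(\cL)$ with $\cL\subseteq\cE_q\cap\cI_q^2$, closed under translations
 & worst average differential ratio\\
$\mathsf{3\,CSP}(\cE_q)$, $q\geq3$ & at most $1/(2q-3)^2$
\end{tabular}
\caption{Thresholds under the randomized ETH, where $\cL$ is a linear family.}
\label{tab}
\end{table}

\subsection{Outline}

$\bullet$ In Section~\ref{sec-game}, we encode a formula with at most one
solution as a game in which only honest answers can often be consistent.

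$\bullet$ In Section~\ref{sec-gauss}, we turn tables indexed by rows of an
orthogonal array into Gaussian polynomials. These polynomials nearly take values
in the simplex, and they cannot concentrate on a few questions of the game.

$\bullet$ In Section~\ref{sec-hard}, we give one sample of $X$ to each cluster of
consistent answers. The honest answers form a single cluster, and the other
clusters provide nothing more than shared randomness. This proves part~(i).

$\bullet$ In Section~\ref{sec-algo}, we prove part (ii).

\subsection{Conventions and notations}

We identify $a\in\Sigma$ with the vertex $e_a$ of the probability simplex
$\Delta_q\subset\R^q$. The image of a pseudo-solution $X$ under maps $\varphi_i$
is again a pseudo-solution. Taking $\varphi$ optimal in $I^X$ preserves
$\opt(I^X)$, does not decrease $\wor(I^X)$, and makes the identity maps optimal.
We then say that $X$ is {\em normalized}.

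For a standard Gaussian vector $g$ and a symmetric tensor $T$ of order $d$, we
denote by $H_d(T)$ the associated Hermite (Wick) polynomial, so that
$\E H_d(T)^2=d!\|T\|^2$. The {\em kernels} of $G=\sum_dH_d(T_d)$ are the tensors
$T_d=\E[\nabla^dG]/d!$. We write $\Pi_R$ for the orthogonal projection onto the
polynomials of degree at most $R$, and $\sT_r$ for the Ornstein--Uhlenbeck
operator, which multiplies $T_d$ by $r^d$. We use two standard facts \cite{J97}.

\smallskip{\bf\em Hypercontractivity.} For $p\geq2$, a polynomial $G$ of degree
$d$, scalar or Hilbert-valued, satisfies $\|G\|_p\leq(p-1)^{d/2}\|G\|_2$.

\smallskip{\bf\em Wick's formula.} A {\em diagram} for polynomials
$G_1,\ldots,G_r$ selects one kernel $T^l$ of each $G_l$, together with a perfect
matching of all their slots in which no pair lies within one kernel. Give each
pair a coordinate of $g$, and multiply the resulting entries of
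$T^1,\ldots,T^r$. The sum of these products, over all diagrams and all choices of
coordinates, is $\E\prod_lG_l$.

\section{Isolating a solution in a free game}\label{sec-game}

\subsection{Previous related works and preliminary remarks}

In a free game, two provers receive independent questions. Aaronson,
Impagliazzo and Moshkovitz \cite{AIM14} proved that the value of such games is
hard to approximate under the ETH. We need more, since dishonest answers must
also fail on yes-instances.

\begin{definition}
A {\em game} consists of a finite set $Q$ of questions, a finite set $A$ of
answers, and a symmetric relation $E$ on the set $\cP=Q\times A$ of
{\em points}. Let $U\subseteq\cP$ be either empty or the graph of a map from $Q$
to $A$, with $U\times U\subseteq E$. The pairs of $E\setminus(U\times U)$ are
called {\em bad}. The game is {\em $(U,\eta)$-isolating} if, for all
$f,f':Q\to A$, the pair $((x,f(x)),(y,f'(y)))$ is bad for at most a fraction
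$\eta$ of the $(x,y)\in Q^2$.
\end{definition}

Our construction combines the one-round sum check of Aaronson and Wigderson
\cite{AW09} with the transitivity argument of Raz and Safra for the
plane-versus-plane test \cite{RS97}.

\subsection{Construction}

\begin{proposition}\label{prop-game}
Fix $\eta>0$ and let $N$ be large. Consider a 3-CNF formula with at most $N$
variables, at most $N$ clauses and at most one satisfying assignment. In time
$2^{O(N^{3/4}\log N)}$, one can build a game that is $(U,\eta)$-isolating for
some $U$, where $U$ is empty if and only if the formula is unsatisfiable.
\end{proposition}

\begin{proof}
Let $\F$ be a prime field with $N^2\leq|\F|\leq2N^2$. Let
$d=\lceil N^{1/4}\rceil$ and $H=\{w\in\mathbb{N}^3:w_1+w_2+w_3\leq d\}$. Write
each clause as $\ell_1+\ell_2+\ell_3=1+y+2y'$, with two new unknowns $y,y'$, and
require every unknown to equal its square. Since $18d|H|\geq3N$, we can index the
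unknowns by $H\times[18d]$, the unused ones being forced to $0$. We obtain $O(N)$
equations over $\F$, whose solutions correspond one-to-one to the satisfying
assignments.

Each $z\in\F^{H\times[18d]}$ extends uniquely to a polynomial map
$\hat z:\F^3\to\F^{18d}$ of total degree at most $d$. For $r\in\F$, add up the
equations with the coefficients $1,r,r^2,\ldots$ After interpolating the
coefficients of the unknowns and of their squares, the result reads
\begin{equation}\label{eq-sum}
\sum_{w\in H}S_{r,z}(w)=c_r,\qquad\text{where }
S_{r,z}=\sum_j\big(a_{r,j}\hat z_j^2+b_{r,j}\hat z_j\big)
\end{equation}
and $a_{r,j},b_{r,j}$ are polynomials of degree at most $d$. If $z$ is not a
solution, then \eqref{eq-sum} holds for only $O(N)$ values of $r$.

A question is a pair $(\pi,r)$, where $\pi$ is an affine plane of $\F^3$ and
$r\in\F$. An answer consists of a polynomial map $R:\pi\to\F^{18d}$ of degree at most
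$d$, and a polynomial $S$ on $\F^3$ of degree at most $3d$ such that
$\sum_{w\in H}S(w)=c_r$. All questions have the same number $|\F|^{O(d^3)}$ of answers.
Two points $(\pi,r,R,S)$ and $(\pi',r',R',S')$ are related by $E$ if:
\begin{itemize}
\item $R=R'$ on $\pi\cap\pi'$;
\item $S=\sum_j(a_{r,j}R_j'^2+b_{r,j}R'_j)$ on $\pi'$, and symmetrically for $S'$
on $\pi$.
\end{itemize}
If there is a solution $z$, let $U$ consist of the points
$(\pi,r,\hat z|_\pi,S_{r,z})$. Otherwise, let $U=\emptyset$. In both cases,
$U\times U\subseteq E$.

Fix $f$ and $f'$. We call {\em vertices} the $2|Q|$ points that they select,
counted with multiplicity. It suffices to show that two independent uniform
vertices form a bad pair with probability at most $\theta+o(1)$, where
$\theta=\eta/8$.

Write $x\approx y$ if $R_x=R_y$ on $\pi_x\cap\pi_y$. If $x\not\approx y$, then
$R_x$ and $R_y$ agree at no more than $d$ points of some common line. Hence at most a
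fraction $(d+1)/|\F|$ of the vertices $y'$ satisfy both $y'\approx x$ and
$y'\approx y$.

Call $x$ {\em heavy} if $\Pr_y[y\approx x]\geq\theta$. Draw $x$ uniformly and, if
it is heavy, draw $y_0,\ldots,y_{d+1}$ independently among the vertices
$y\approx x$. Apply a union bound over pairs and triples. Except with probability
$O(d^3\theta^{-3}/|\F|)=o(1)$, these $d+3$ vertices are pairwise related by
$\approx$, and their planes meet pairwise in distinct lines.

In this event, $R_{y_1},\ldots,R_{y_{d+1}}$ are restrictions of a common
$\hat z$. To see this, suppose that $\hat z$ fits the first $j$ planes. On the next plane, the
discrepancy vanishes on $j$ distinct lines. It is therefore the product of the
equations of these $j$ planes with a polynomial map of degree at most $d-j$.
Extending the latter to $\F^3$, we add this product to $\hat z$ and continue.
At the end, $R_x$ and $R_{y_0}$ each agree with $\hat z$ on $d+1$ lines, so they are
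restrictions of $\hat z$ too.

Let $Z$ be the set of those $z$ for which $R_y=\hat z|_{\pi_y}$ holds for at
least a fraction $\theta/2$ of the vertices $y$. Two distinct maps agree on at
most a fraction $d/|\F|$ of the planes, so $|Z|\leq4/\theta$. The map built above
does not depend on $y_0$. If it is not in $Z$, then it fits $y_0$ with conditional
probability at most $1/2$. This case thus has probability $o(1)$. Consequently,
outside an event of probability $\theta+o(1)$, two uniform vertices with
$x\approx y$ both carry restrictions of the same $\hat z$, with $z\in Z$.

Fix $z\in Z$. If $S_x\neq S_{r_x,z}$, then these polynomials agree on the independent
plane $\pi_y$ with probability at most $3d/|\F|$. If $S_x=S_{r_x,z}$ and $z$ is
not a solution, then $r_x$ is one of $O(N)$ values. The same holds with $x$ and
$y$ exchanged. So, outside a further event of probability $o(1)$, the relation
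$(x,y)\in E$ forces $x,y\in U$.
\end{proof}

\section{From orthogonal arrays to Gaussian polynomials}\label{sec-gauss}

Consider a game with $\nu=|Q|$ questions, and a standard Gaussian vector $g$
indexed by $\cP\times\Sigma$. {\em In this section and the next, all constants and
all limits are uniform over games.} For a tensor $T$ of order $d$ and
$\mathbf{x}\in Q^d$, the {\em block} $T[\mathbf{x}]$ is the part of $T$ whose
points have the questions $\mathbf{x}$.

\begin{definition}
A polynomial in $g$ is {\em $B$-flat} if its degree is at most $B$ and its kernels
satisfy $\|T_d[\mathbf{x}]\|\leq B\nu^{-d/2}$ for all $d$ and $\mathbf{x}$.

A linear map $\Lambda$ from polynomials in $g$ to random variables is
{\em $B$-faithful} if $\Lambda1=1$, if $\|\Lambda G\|_2\leq\|G\|_2$ for all $G$,
and if all $B$-flat polynomials $G_1,\ldots,G_4$ satisfy
\[
\Big|\E\prod_{l=1}^4\Lambda G_l-\E\prod_{l=1}^4G_l\Big|\leq1/B.
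\]
\end{definition}

\subsection{An invariance principle}

Lemma~\ref{lem-inv} below takes the place of the invariance principle of Mossel,
O'Donnell and Oleszkiewicz \cite{MOO10}. Operators act coordinatewise on tuples
of polynomials.

\begin{lemma}\label{lem-smooth}
Let $G$ be a $q$-tuple of $B$-flat polynomials. Let $\psi:\R^q\to\R$ be smooth,
with polynomially bounded derivatives of all orders. Then $\Pi_R\psi(G)$ is
$B'$-flat, where $B'$ depends only on $B$, $R$ and these bounds. Moreover, for
every $j$, $\|\psi(G)-\Pi_R\psi(G)\|_2=O(R^{-j})$ uniformly in $G$.
\end{lemma}

\begin{proof}
By flatness, each block of $\nabla^rG_a$ has $L^2$ norm $O(\nu^{-r/2})$. By
hypercontractivity, the same bound holds in each $L^p$. The chain rule and
H\"older's inequality then show that each block of $\nabla^d\psi(G)$ has $L^2$
norm $O(\nu^{-d/2})$. Taking expectations gives the first claim. Summing over
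blocks gives $\E\|\nabla^{2j}\psi(G)\|^2=O(1)$. This quantity weights the squared norm of the
component of degree $d$ by $d(d-1)\cdots(d-2j+1)$, which gives the second claim.
\end{proof}

\begin{lemma}\label{lem-inv}
Fix $B$, and let $\Lambda$ be $B'$-faithful. The following hold uniformly as
$B'\to\infty$.
\begin{enumerate}
\item[(a)] If $G$ and $G'$ are $B$-flat, then
$\|\Lambda(GG')-\Lambda G\cdot\Lambda G'\|_2\to0$.
\item[(b)] If $G$ is a $q$-tuple of $B$-flat polynomials, then the
L\'evy--Prokhorov distance between the laws of $G$ and $\Lambda G$ tends to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The product $GG'$ is flat by Lemma~\ref{lem-smooth}. The squared norm expands
into moments with coefficients $1,-2,1$, each within $1/B'$ of $\E(GG')^2$.

(b) The laws are bounded in $L^2$, hence tight. So it suffices to compare their
characteristic functions at a fixed $\theta\in\R^q$. Let
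$L=\langle\theta,G\rangle$ and $f_s=e^{\mathrm{i}sL}$ for $s\in[0,1]$. For
$R\geq B$, let $f^-$ and $f^+$ be the parts of $f_s$ with degrees in $(R-B,R]$ and
in $(R,R+B]$. Then
\[
\Pi_R(Lf_s)-L\,\Pi_Rf_s=\Pi_R(Lf^+)-(1-\Pi_R)(Lf^-).
\]
H\"older's inequality and hypercontractivity give
\[
\|Lf^\pm\|_2\leq\|L\|_{2R+2}\|f^\pm\|_{2+2/R}=O(R^{B/2})\|f^\pm\|_2.
\]
By Lemma~\ref{lem-smooth}, this tends to $0$ as $R\to\infty$. Given $\delta>0$,
fix $R$ such that $\|\Pi_R(Lf_s)-L\,\Pi_Rf_s\|_2\leq\delta$ for all $s$.

Set $w_s=\Lambda\Pi_Rf_s$, so that $w_0=1$. The real and imaginary parts of
$\Pi_Rf_s$ are flat, uniformly in $s$. For large $B'$, (a) therefore gives
$\|\frac{d}{ds}w_s-\mathrm{i}\Lambda L\cdot w_s\|_2\leq2\delta$. Integrating the
derivative of $e^{-\mathrm{i}s\Lambda L}w_s$, we get
$\|w_1-e^{\mathrm{i}\Lambda L}\|_2\leq2\delta$. Finally, faithfulness gives
$\E w_1-\E e^{\mathrm{i}L}\to0$.
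\end{proof}

\subsection{Connection to combinatorial designs}

Take an orthogonal array of strength $4$ with entries $\pm1$, whose columns are
indexed by $A\times\Sigma$. Dual BCH codes provide one with $O(|A|^2)$ rows
\cite{HSS99}. Let $\Omega$ be the set of pairs formed by a question and a row,
with the uniform measure. For $\omega\in\Omega$, let
$Y(\omega)\in\R^{\cP\times\Sigma}$ equal $\sqrt\nu$ times the row on the block of
the question, and $0$ elsewhere. Then $Y$ has mean zero and identity covariance.
We define a linear map $V_t$ from polynomials to functions on $\Omega^t$ by
\[
V_tH_d(T)=t^{-d/2}\sum_{j_1,\ldots,j_d\in[t]\text{ distinct}}
\big\langle T,Y(\omega_{j_1})\otimes\cdots\otimes Y(\omega_{j_d})\big\rangle .
\]
This is the classical correspondence between symmetric statistics and Gaussian
polynomials \cite{DM83}. We write $V_t^*$ for the adjoint of $V_t$.

\begin{lemma}\label{lem-V}
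For each $B$, the map $V_t$ is $B$-faithful for all large $t$. For each $t$,
there is $B$ such that $V_t^*F$ is $B$-flat for all $F:\Omega^t\to[-1,1]$.
\end{lemma}

\begin{proof}
Distinct degrees have orthogonal images, and $V_t$ multiplies the squared norm
in degree $d$ by $t(t-1)\cdots(t-d+1)/t^d$. So $V_t$ is a contraction, and it
vanishes above degree $t$.

Expand $\E\prod_{l\leq4}V_tH_{d_l}(T^l)$, and partition the slots according to
their index $j$. Partitions with a singleton contribute $0$. Partitions into
pairs give Wick's formula, up to a factor $1+O(1/t)$. Any other partition has at
most $(\sum_ld_l-1)/2$ classes. It thus contributes $O(t^{-1/2})$, provided that
each of its terms is bounded. To check this, condition on the questions.
Each factor is then a multilinear form of norm at most $B$ in independent rows.
Since the array has strength $4$, Khintchine's inequality, applied once per row,
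bounds its $L^4$ norm by $3^{d_l/4}B$. H\"older's inequality concludes.

If $T$ is supported on one block, then
$\E|\langle T,Y(\omega_1)\otimes\cdots\otimes Y(\omega_d)\rangle|
\leq\nu^{-d}\nu^{d/2}\|T\|$. By duality, the blocks of the kernel of degree $d$ of
$V_t^*F$ have norm at most $t^{d/2}\nu^{-d/2}$.
\end{proof}

A {\em table of order $t$} is a map $F:\Omega^t\to\Sigma\subset\R^q$. The tuple
$V_t^*F$ is flat, but its values need not be close to $\Delta_q$. Averaging tables
of very different orders corrects this.

\begin{lemma}\label{lem-avg}
For all $D$, $t_0$ and $\delta>0$, there are perfect squares
$t_1,\ldots,t_S\geq t_0$ with the following property. For any tables $F_s$ of
order $t_s$, some measurable $\Delta_q$-valued function $\Phi$ of $g$ satisfies
\[
\Big\|\Pi_D\Big(\frac1S\sum_{s=1}^SV_{t_s}^*F_s-\Phi\Big)\Big\|_2\leq6\delta .
\]
\end{lemma}

\begin{proof}
Let $S=\lceil\delta^{-2}\rceil$ and $B_1=D+1$. Fix a softmax function
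$\psi:\R^q\to\Delta_q$ such that $\langle\psi(y),y\rangle\geq\max_ay_a-\delta$.
Suppose that $B_s$ is defined. By Lemmas~\ref{lem-inv}(b) and~\ref{lem-V} and the
$L^2$ bounds, we can choose $t_s$ such that
\[
\E\max_aV_{t_s}G_a\leq\E\max_aG_a+\delta
\]
for all $B_s$-flat tuples $G$. By Lemmas~\ref{lem-smooth} and~\ref{lem-V}, there is
$B'$ such that $\Pi_D\psi(G)$ and $V_{t_s}^*F$ are $B'$-flat, for all such $G$ and
all tables $F$. We set $B_{s+1}=B_s+B'/\delta$.

The tuples $\Pi_D\Phi$ form a compact convex set. Its support function at a tuple $W$
of degree at most $D$ is $\E\max_aW_a$. Fix such a $W$ with $\|W\|_2=1$. For each
$s$, write $W=W^-_s+W^0_s+W^+_s$, sorting the blocks of the kernels according to
whether $\nu^{d/2}\|T_d[\mathbf{x}]\|$ lies in $[0,B_s]$, in $(B_s,B_{s+1}]$ or above
$B_{s+1}$. Then $W^-_s$ is $B_s$-flat. Comparing block by block, any $B'$-flat
tuple has an inner product with $W^+_s$ of absolute value at most
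$(B'/B_{s+1})\|W^+_s\|_2^2\leq\delta$. Therefore
\begin{align*}
\langle V_{t_s}^*F_s,W\rangle
&\leq\langle F_s,V_{t_s}W_s^-\rangle+\|W^0_s\|_2+\delta\\
&\leq\langle\psi(W_s^-),W_s^-\rangle+\|W^0_s\|_2+3\delta\\
&\leq\langle\psi(W_s^-),W\rangle+2\|W^0_s\|_2+4\delta
\ \leq\ \E\max_aW_a+2\|W^0_s\|_2+4\delta .
\end{align*}
The tuples $W_s^0$ are pairwise orthogonal, so their mean norm is at most
$S^{-1/2}\leq\delta$. Averaging over $s$ and applying the separation theorem
proves the lemma.
\end{proof}

We also need to truncate degrees with a small error in $L^k$, which $\Pi_D$ does
not do when $k>2$. A {\em finite multiplier} is a rational linear combination of
finitely many projections $\Pi_d$.

\begin{lemma}\label{lem-mult}
For all $r\in[0,1)$ and $\varepsilon>0$, there is a finite multiplier $\sm$ such
that $\|\sm-\sT_r\|_{L^k\to L^k}\leq\varepsilon$ in every dimension.
\end{lemma}

\begin{proof}
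Work with countably many Gaussian variables. The map $r\mapsto\sT_r$ is real
analytic on $(0,1)$ for the operator norm of $L^k$, because symmetric Markov
semigroups are analytic on $L^p$ for $1<p<\infty$ \cite[Chapter~III]{S70}. Near
$0$, the series $\sT_r=\sum_dr^d(\Pi_d-\Pi_{d-1})$ converges in this norm, by
hypercontractivity. Now pass to the quotient by the closed span of the $\Pi_d$.
The image of $\sT_r$ is analytic in $r$ and vanishes near $0$, so it vanishes on
$[0,1)$.
\end{proof}

\section{From pseudo-solutions to hard instances}\label{sec-hard}

\subsection{Previous related works and preliminary remarks}

Signed weights allow a reduction to apply arbitrary linear maps to its tables.
This freedom was used in \cite{GRSW16,BRS15} to avoid Unique Games for particular
geometric problems. We use it to reproduce the three quantities that define
$\alpha(\cL)$.

\begin{theorem}\label{thm-red}
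Let $\cL\subseteq\cE_q$ be a linear family, $I$ an instance of
$\mathsf{CSP}(\cL)$, $X$ a pseudo-solution of $I$, and $\varepsilon>0$. There are
$\eta>0$ and a polynomial-time map from games to instances $I'$ of
$\mathsf{CSP}(\cL)$ such that, whenever the game is $(U,\eta)$-isolating:
\begin{enumerate}
\item if $U=\emptyset$, then $\opt(I')\leq\opt(I)+\varepsilon$;
\item if $U\neq\emptyset$, then $\opt(I')\geq\opt(I^X)-\varepsilon$ and
$\wor(I')\geq\wor(I^X)-\varepsilon$.
\end{enumerate}
\end{theorem}

We may assume that $X$ is normalized. We may also assume that the $P_c$ and the
$X_c$ are rational. Indeed, the Gram matrix and the $X_c$ are subject to rational
linear equations and to positive semidefiniteness. After mixing $X$ with a small
amount of the uniform distribution on $\Sigma^n$, the latter condition survives
small perturbations that respect the equations. The identity maps remain as close to
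optimal as we wish, which is all that we use. From now on, constants may depend on $I$ and $X$.

\subsection{One sample for each cluster}

Let $(p_e)$ be a finite family of points. Its {\em clusters} are the connected
components of the graph that joins $e$ and $e'$ when $(p_e,p_{e'})\in E$. We
write $K(e)$ for the cluster of $e$.

In Wick's formula, each pair $e$ of a diagram receives a point $p_e\in\cP$ and a
symbol $b_e\in\Sigma$. For a constraint $c$ of $I$, we modify this formula by
giving each cluster its own sample of $X_c$:
\begin{equation}\label{eq-Gamma}
\Gamma_c(G_1,\ldots,G_k)=\sum_{\text{diagrams}}\ \sum_{p,b}\ \sum_{(\xi^K)}\
\prod_KX_c(\xi^K)\prod_{l=1}^kT^l\Big(\big(p_e,\,b_e+\xi_l^{K(e)}\big)_{e\ni l}\Big).
\end{equation}
Here $K$ ranges over the clusters of $p$, each $\xi^K$ ranges over $\Sigma^k$,
and $e\ni l$ ranges over the pairs attached to the slots of $T^l$. The form
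$\Gamma_c$ is multilinear, and its definition does not involve $U$.

The analysis uses maps $\Lambda_{i,a}$, for $i\in[n]$ and $a\in\Sigma$, that do
involve $U$. Since $U\times U\subseteq E$, at most one cluster of a family contains
a point of $U$. We call it the {\em main} cluster. Suppose that the vectors of $X$
lie in $\R^\kappa$. For a kernel $T$ of order $d$ and
$(p,b,r)\in\cP^d\times\Sigma^d\times[\kappa]^d$, set
\[
(\Lambda_{i,a}T)(p,b,r)=\sum_{(a_K)}T\Big(\big(p_e,\,b_e+a_{K(e)}\big)_{e\in[d]}\Big)\prod_Kw_K,
\]
where each $a_K$ ranges over $\Sigma$, and:
\begin{itemize}
\item for the main cluster, $w_K=1$ if $a_K=a$ and $r$ equals $1$ throughout $K$;
\item for any other cluster, $w_K$ is the $j$th coordinate of $u_{i,a_K}$ if $r$
equals $j$ throughout $K$;
\item in all remaining cases, $w_K=0$.
\end{itemize}
Acting on kernels, $\Lambda_{i,a}$ maps polynomials in $g$ to polynomials of the
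same degree in a Gaussian vector $g'$ indexed by $\cP\times\Sigma\times[\kappa]$.
It fixes constants. It is an $L^2$ isometry, because the vectors $u_{i,a'}$, $a'\in\Sigma$, are
orthogonal and their squared norms add up to $1$. If $U=\emptyset$, it does not
depend on $a$.

\begin{lemma}\label{lem-cluster}
Suppose that the game is $(U,\eta)$-isolating and that the $G_l$ are $B$-flat.
Then, for all $i$, $a$ and $c$,
\begin{align}
\E\prod_{l=1}^4\Lambda_{i,a}G_l&=\E\prod_{l=1}^4G_l+O_B(\sqrt\eta),\label{eq-faith}\\
\Gamma_c(G_1,\ldots,G_k)&=\sum_{\xi\in\Sigma^k}X_c(\xi)\,
\E\prod_{l=1}^k\Lambda_{i_l,\xi_l}G_l+O_B(\sqrt\eta).\label{eq-one}
\end{align}
\end{lemma}

\begin{proof}
Expand both sides by Wick's formula and fix a diagram. A {\em bundle} is the set
of all pairs that join two given factors. Call $p$ {\em clean} if $(p_e,p_{e'})$ is
never bad when $e$ and $e'$ lie in different bundles.

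Suppose that $p$ is clean. All edges of a cluster other than the main one are bad, so
such a cluster lies within one bundle. Moreover, an element of the main cluster
reaches a point of $U$ along bad edges, hence within its own bundle. It follows
that the clusters computed on the slots of one factor are the traces of the
clusters of $p$, and that the trace of the main cluster, if not empty, is main.

Consider the right-hand side of \eqref{eq-one}, and a cluster other than the main one,
lying between factors $l$ and $l'$. Summing over $r$ gives the shifts $(a,a')$ the weight
$\langle u_{i_l,a},u_{i_{l'},a'}\rangle$. This is the marginal of $X_c$ that
appears in \eqref{eq-Gamma}. The main cluster receives the shifts $\xi$ with the
weight $X_c(\xi)$ on both sides. If there is no main cluster, we use
$\sum_\xi X_c(\xi)=1$. So $p$ contributes equally to both sides of \eqref{eq-one}.

In \eqref{eq-faith}, orthogonality forces the two ends of every pair to receive
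the same shift. A change of the symbols $b_e$ removes these shifts, and their
weights add up to $1$. So $p$ again contributes equally to both sides.

It remains to bound the contribution of the other $p$. In each expression, $p$
contributes $O_B(\prod_l|T^l|(p))$, where $|T^l|(p)$ is the Euclidean norm over the
symbols. Fix $e$ and $e'$ in different bundles. Choose a factor $l$ that meets $e$
but not $e'$, and a factor $l'$ that meets $e'$ but not $e$. Fix $p_e=x$ and
$p_{e'}=y$. Every remaining point occurs in exactly two factors. By repeated
Cauchy--Schwarz, the sum over these points is therefore at most the product of the
norms of the restricted tensors. This product has the form $f(x)f'(y)w(x,y)$, where
$f$ and $f'$ come from $T^l$ and $T^{l'}$, and $\sum_{x,y}w(x,y)^2=O_B(1)$. Hence
\[
\sum_{(x,y)\text{ bad}}f(x)f'(y)w(x,y)\leq
O_B(1)\Big(\sum_{(x,y)\text{ bad}}f(x)^2f'(y)^2\Big)^{1/2}.
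\]
By flatness, $f^2$ and $f'^2$ have mass at most $B^2/\nu$ on the points of each
question. Under this restriction, the last sum is largest when each mass is placed
on a single answer. It is thus at most $B^4\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-red}}

{\bf\em Parameters.} Let $\varepsilon_1$ be small in terms of $\varepsilon$. For
$y\in\R^\Sigma$, let $\chi(y)\in\Sigma\subset\R^q$ be the first index of a largest
coordinate. Choose $r<1$ such that $\|\sT_r\chi-\chi\|_k\leq\varepsilon_1$ in the
Gaussian space $\R^\Sigma$. Lemma~\ref{lem-mult} gives a finite multiplier $\sm$
within $\varepsilon_1$ of $\sT_r$. Choose $D$ such that $\sm=\sm\Pi_D$. Next take
$\delta$ small and $t_0$ large in terms of $\sm$ and $\varepsilon_1$, and let
$t_1,\ldots,t_S$ be given by Lemma~\ref{lem-avg}. The value $\eta$ is chosen last.
Below, the constants in $O(\varepsilon_1)$ depend only on $I$ and $X$.

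\smallskip{\bf\em The instance.} The variables of $I'$ are the entries of tables
$F_{i,s}$ of order $t_s$, for $i\in[n]$ and $s\in[S]$. We set
\[
G_i=\sm\Big(\frac1S\sum_{s=1}^SV_{t_s}^*F_{i,s}\Big),\qquad
v(I',F)=\sum_c\sum_{\sigma\in\Sigma^k}P_c(\sigma)\,
\Gamma_c(G_{i_1,\sigma_1},\ldots,G_{i_k,\sigma_k}).
\]
The coordinate $G_{i,a}$ is a linear function of the indicators
$\mathbf{1}[F_{i,s}(\omega)=a]$, with coefficients that do not depend on $a$. So
$v(I',F)$ is a linear combination of terms
$P_c(F_{i_1,s_1}(\omega_1),\ldots,F_{i_k,s_k}(\omega_k))$, each on $k$ distinct
variables. Thus $I'$ is an instance of $\mathsf{CSP}(\cL)$. Its coefficients are
rational, since the $t_s$ are squares and every diagram has an even number of
slots. As $D$, $S$ and the $t_s$ are constants, $I'$ can be written down in time
polynomial in $|\cP|$.

\smallskip{\bf\em The value of an arbitrary solution.} Let $\Phi_i$ be given by
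Lemma~\ref{lem-avg} for the tables $F_{i,s}$. By hypercontractivity and the choice
of $\delta$, we have $\|G_i-\sm\Phi_i\|_k\leq\varepsilon_1$. Since $\sT_r\Phi_i$
takes values in $\Delta_q$, it follows that
$\|\dist(G_i,\Delta_q)\|_k=O(\varepsilon_1)$.

By Lemma~\ref{lem-V}, $G_i$ is $B$-flat for some $B$ independent of $\eta$. By
\eqref{eq-faith}, $\Lambda_{i,a}$ is as faithful as we wish when $\eta$ is small.
Lemma~\ref{lem-inv}(b) then makes the laws of $G_i$ and $\Lambda_{i,a}G_i$
arbitrarily close. Both are Gaussian polynomials of degree at most $D$, so their
$L^{2k}$ norms are bounded independently of $\eta$. For small $\eta$, we deduce
\[
\|\Lambda_{i,a}G_i-y_{i,a}\|_k=O(\varepsilon_1),
\]
where $y_{i,a}(g')$ is the point of $\Delta_q$ closest to $\Lambda_{i,a}G_i(g')$.

Draw $g'$, and then draw each $\varphi_i(a)$ independently according to
$y_{i,a}(g')$. By \eqref{eq-one} and H\"older's inequality,
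\[
v(I',F)=\E\,v(I^X,\varphi)+O(\varepsilon_1).
\]
Hence $\wor(I')\geq\wor(I^X)-O(\varepsilon_1)$. If $U=\emptyset$, then $y_{i,a}$
does not depend on $a$. In that case, the expectation equals $\E\,v(I,x)$, where
each $x_i$ is drawn according to $y_{i,0}(g')$. Hence
$\opt(I')\leq\opt(I)+O(\varepsilon_1)$.

\smallskip{\bf\em A good solution when $U\neq\emptyset$.} For $b\in\Sigma$, let
$\gamma_b=\nu^{-1/2}\sum_{p\in U}g_{p,b}$. These are independent standard
Gaussian variables, and they are $1$-flat. Let $Z=V_t\gamma$, and consider the
table $F=\chi(Z)$. We claim that $\|V_t^*F-\chi(\gamma)\|_2\to0$ as $t\to\infty$.

The vector $Z$ is a normalized sum of $t$ independent sign vectors with mean zero and identity
covariance. It therefore converges in law to $\gamma$, with bounded moments. Let
$f$ be a fixed $q$-tuple of polynomials on $\R^\Sigma$. By Lemma~\ref{lem-inv}(a) and
induction on the degree, $V_tf(\gamma)-f(Z)$ tends to $0$ in probability. It is
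bounded in $L^2$, so it also tends to $0$ in $L^1$. Thus
\[
\langle V_t^*F,f(\gamma)\rangle=\E\langle\chi(Z),f(Z)\rangle+o(1)
\longrightarrow\langle\chi(\gamma),f(\gamma)\rangle .
\]
Polynomials are dense in $L^2$, and $\|V_t^*F\|_2\leq1=\|\chi(\gamma)\|_2$. The
claim follows.

Use these tables for all $i$ and $s$. For large $t_0$, each $G_i$ is as close to
$\sm\chi(\gamma)$ in $L^2$ as we wish. The kernels of $\sm\chi(\gamma)$ involve
only points of $U$, so all their slots lie in the main cluster. Hence
$\Lambda_{i,a}$ substitutes $\gamma'_{b-a}$ for $\gamma_b$ in this polynomial,
where $\gamma'_b=\nu^{-1/2}\sum_{p\in U}g'_{p,b,1}$. This substitution adds $a$ to
the index of the largest coordinate. Since $\Lambda_{i,a}$ preserves degrees and
$L^2$ norms, hypercontractivity shows that $\Lambda_{i,a}G_i$ is within
$O(\varepsilon_1)$ of the vertex $e_{\chi(\gamma')+a}$ in $L^k$. By \eqref{eq-one},
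\[
v(I',F)=\E\sum_c\sum_\xi X_c(\xi)\,
P_c\big(\xi_1+\chi(\gamma'),\ldots,\xi_k+\chi(\gamma')\big)+O(\varepsilon_1).
\]
Each $P_c$ is shift-invariant, so the main term is $v(I^X,\mathrm{id})$. As $X$ is
normalized, this completes the proof.\qed

\subsection{Derived inapproximability bounds}

\begin{proof}[Proof of Theorem~\ref{thm-main}(i)]
Suppose that a randomized polynomial-time algorithm achieves a ratio
$\rho\in(\alpha(\cL),1]$. Choose $I$, $X$ and $\varepsilon>0$ such that
\[
\opt(I)+3\varepsilon<\rho\,\opt(I^X)+(1-\rho)\,\wor(I^X).
\]
Given a formula as in Proposition~\ref{prop-game}, build the game, then the
instance $I'$ of Theorem~\ref{thm-red}, and run the algorithm. If the formula is
satisfiable, the value returned exceeds $\opt(I)+2\varepsilon$ with probability at
least $2/3$. Otherwise, it is at most $\opt(I)+\varepsilon$. Such formulas can thus
be decided in randomized time $2^{o(N)}$.

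For every $\delta>0$, the sparsification lemma \cite{IPZ01} rewrites a 3-CNF formula
on $n$ variables, in time $2^{\delta n}\mathrm{poly}(n)$, as an equivalent disjunction of at most $2^{\delta n}$
3-CNF formulas with $O(n)$ clauses on the same variables. If the original formula has at
most one solution, so does each of these. Hence $\mathsf{Unique\,3\,Sat}$ can be
solved in randomized time $O(2^{2\delta n})$ for every $\delta>0$. By the
isolation theorem of Calabro, Impagliazzo, Kabanets and Paturi \cite{CIKP08}, the
same then holds for $\mathsf{3\,Sat}$. This contradicts the randomized ETH.
\end{proof}

The next result answers, for one class of families, the question of \cite{CT24}
on the meaning of the average differential ratio.

\begin{corollary}\label{cor-avd}
Let $\cL\subseteq\cE_q\cap\cI_q^2$ be a linear family closed under translations.
Under the randomized ETH, the threshold of $\mathsf{CSP}(\cL)$ is the infimum of
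the average differential ratio over its instances.
\end{corollary}

\begin{proof}
The method of conditional expectations achieves this infimum. Conversely, given
$I$, let $\bar I$ contain the constraint $q^{-k}P_c(x_{J_c}-b)$ for each $c$ and each
$b\in\Sigma^k$. Then $v(\bar I,\cdot)$ is constant, equal to the mean of
$v(I,\cdot)$. Let $\chi_s$, $s\in\Sigma^k$, be the characters of $\Sigma^k$, and let
$|s|$ count the non-zero coordinates of $s$. The measures
\[
X_{c,b}(\xi)=q^{-k}\Big(1+\sum_{|s|\geq3}\chi_s(b-\xi)\Big)
\]
are real and have uniform pair marginals, so they define a pseudo-solution $X$ of
$\bar I$. The Fourier expansion of $P_c$ has no term with $|s|\in\{1,2\}$. Summing
over $b$ character by character gives
$v(\bar I^X,\varphi)=\E\,v(I,(\varphi_i(\xi_i)-\xi_i)_{i\in[n]})$, with $\xi$ uniform in
$\Sigma^n$. So $\bar I^X$ has the same extreme values as $I$, and $\alpha(\cL)$ is at
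most the average differential ratio of $I$.
\end{proof}

This threshold is positive, for instance, when $k$ is odd and
$\cL\subseteq\cI_q^{k-1}$. In that case, choosing each symbol uniformly among
those that differ from an optimal solution multiplies the advantage over the mean
by $-(q-1)^{-k}$.

\begin{corollary}\label{cor-3}
For $q\geq3$, under the randomized ETH, the threshold of $\mathsf{3\,CSP}(\cE_q)$
is at most $1/(2q-3)^2$.
\end{corollary}

\begin{proof}
The function $P(x)=\sum_a\prod_{l=1}^3(\mathbf{1}[x_l=a]-1/q)$ has mean zero and
belongs to $\cE_q\cap\cI_q^2$. Apply it to all ordered triples of distinct
variables. A solution with symbol frequencies $y\in\Delta_q$ has the value
$n^3\sum_a(y_a-1/q)^3+O(n^2)$. This sum equals $(q-1)(q-2)/q^2$ at a vertex. It is
always at least $-1/(4q^2)$, since $(y_a-1/q)^3+1/q^3\geq3y_a/(4q^2)$. The average
differential ratio is thus at most $1/(4(q-1)(q-2)+1)+o(1)$, and
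Corollary~\ref{cor-avd} applies to the ternary functions of $\cE_q\cap\cI_q^2$.
\end{proof}

On non-negative constraints, a random assignment gives $\mathsf{3\,CSP}(\cE_q)$
the standard ratio $1/q^2$ \cite{CT24}. For $q\geq4$, Corollary~\ref{cor-3} is therefore
stronger than any standard inapproximability bound for such constraints.

\section{A matching algorithm}\label{sec-algo}

\subsection{Previous related works and preliminary remarks}

Raghavendra and Steurer round semidefinite solutions by projecting the vectors to
a constant dimension and merging nearby variables \cite{RS09a,RS09b}. We follow
this idea, with two changes. First, all errors must be small compared with
$\diam(I)$, which may be far below the total weight. Second, when rounding fails,
we use the failure to improve the pseudo-solution, as in the round-or-cut
method \cite{CFLP00}. In this section, $\cL$ is any linear family, and constants
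depend only on $k$ and $q$.

For a function $T$ of $r$ distinct indices from $[n]$, let $\|T\|_*$ be the least
value of $\sum|\lambda|$ over the expressions of $T$ as a sum of terms
$\lambda s_1(i_1)\cdots s_r(i_r)$ with $|s_l|\leq1$. This norm is submultiplicative
under pointwise products. By Grothendieck's inequality (see \cite{AN06}),
\begin{equation}\label{eq-GI}
\big\|(i,j)\mapsto\langle w_i,w'_j\rangle\big\|_*\leq2\max_i\|w_i\|\max_j\|w'_j\| .
\end{equation}
A {\em system} $W$ is a family of signed measures $W_S$ on $\Sigma^S$, for
$S\subseteq[n]$ with $|S|\leq k$, that is consistent under taking marginals. We
define $v(I,W)$ by linearity. We let $\|W\|_*$ be the largest norm of a function
$(i_1,\ldots,i_r)\mapsto W_{\{i_1,\ldots,i_r\}}(a)$, over $r\in[k]$ and
$a\in\Sigma^r$.

\begin{lemma}\label{lem-nuc}
Over any fixed alphabet, every instance $I$ of arity $k$ and every system $W$ of
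total mass $0$ satisfy $|v(I,W)|=O(\|W\|_*\diam(I))$.
\end{lemma}

\begin{proof}
Let $\bar e$ be the uniform distribution on the alphabet. Write the expected value
of $I$ under the product of the distributions $\bar e+y_i$ as
$f_0+\sum_{r=1}^kf_r(y)$, with $f_r$ homogeneous of degree $r$. If
$\|y\|_\infty\leq1/q$, then $|\sum_{r\geq1}\lambda^rf_r(y)|\leq\diam(I)$ for all
$\lambda\in[-1,1]$. By interpolation and polarization, the symmetric multilinear
form of $f_r$ is $O(\diam(I))$ on such vectors. Substituting
$y_i=e_{x_i}-\bar e$, we obtain
\begin{equation}\label{eq-exp}
v(I,x)=f_0+\sum_{r=1}^k\ \sum_{a\in\Sigma^r}\ \sum_{i_1,\ldots,i_r\text{ distinct}}
f_a(i_1,\ldots,i_r)\prod_l\mathbf{1}[x_{i_l}=a_l],
\end{equation}
where $\sum_if_a(i)\prod_ls_l(i_l)=O(\diam(I))$ whenever $|s_l|\leq1$. This identity
holds constraint by constraint, so it extends to systems.
\end{proof}

\subsection{Rounding a pseudo-solution}

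Let $\delta>0$ be small, $D=\lceil\delta^{-4}\rceil$ and
$M=k+\lceil1/\delta\rceil$. For $\mu\in\Delta_q$, let
$B(\mu)=(\mathrm{diag}\,\mu-\mu\mu^\top)^{1/2}$. Fix a pseudo-solution $X$, and set
$\mu_i(a)=\|u_{i,a}\|^2$ and $B_i=B(\mu_i)$. The matrix with the columns
$u_{i,a}-\mu_i(a)u_0$ can be written $O_iB_i$, where $O_i$ has orthonormal columns.
The pair marginals of $X$ are then $\mu_i\mu_j^\top+B_iO_i^\top O_jB_j$.

\smallskip{\bf\em Types.} Let $\gamma,N_1,\ldots,N_n$ be independent standard
Gaussian matrices with $D$ rows. Set
\[
G_i=\sqrt{1-\delta}\,\gamma O_i+\sqrt\delta\,N_i,\qquad
h_i=\min\{1,\sqrt D/\|G_i\|_{\mathrm{op}}\},\qquad V_i=h_iG_i/\sqrt D .
\]
Round $\mu_i$ to $\mu_i'\in\Delta_q$ and $V_i$ to a contraction $V_i'$, within
fixed finite rational sets, so that $\mu_i$, $B(\mu_i)$ and $V_i$ each move by at
most $\delta$. Give each variable an independent uniform {\em tag} in $[M]$. The
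{\em type} $\tau_i$ of variable $i$ consists of $\mu_i'$, $V_i'$ and its tag. The set
$\cT$ of possible types depends only on $\delta$, $k$ and $q$.

For two types with the data $(\mu,V)$ and $(\mu',V')$, consider the matrix
\begin{equation}\label{eq-type}
\mu\mu'^\top+B(\mu)V^\top V'B(\mu').
\end{equation}
For distinct types, these matrices are the inner products of vectors as in Definition~\ref{def-pseudo}.
Indeed, take $\mu(a)u_0\oplus VB(\mu)e_a$ and append
$(\mathrm{Id}-V^\top V)^{1/2}B(\mu)e_a$ in coordinates private to the type. Let
$\alpha_\cT\geq\alpha(\cL)$ be the infimum of Definition~\ref{def-pseudo},
restricted to instances on the variable set $\cT$ and to pseudo-solutions with these
vectors.

\smallskip{\bf\em Affine functions.} Given the matrices $G_i$, draw independent
maps $\kappa_i:\Sigma\to\Sigma$. With probability $h_i$, the map $\kappa_i$ is the
identity. Otherwise, it is constant, with a value drawn according to $\mu_i$. Averaging
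over these maps turns the pair marginals of $X$ into
$\mu_i\mu_j^\top+h_ih_jB_iO_i^\top O_jB_j$. Let $z_{ij}$ be the matrix
\eqref{eq-type} for $(\tau_i,\tau_j)$ minus this one. Its marginal at $i$ is
$z_i=\mu_i'-\mu_i$. Extending each term by uniform distributions, set
\[
Z_S=\sum_{\{i,j\}\subseteq S}z_{ij}-(|S|-2)\sum_{i\in S}z_i .
\]
This is a system of total mass $0$ whose pair marginals are the $z_{ij}$.

Let $\varphi$ assign a map $\varphi_\tau:\Sigma\to\Sigma$ to each type, and let
$\varphi Z$ be the image of $Z$ under the maps $\varphi_{\tau_i}$. For any
pseudo-solution $Y$ of $I$ and a fixed $\rho\in[0,\alpha_\cT]$, define
\[
L_\varphi(Y)=\tilde\E\big[v(I^Y,(\varphi_{\tau_i}\circ\kappa_i)_i)+v(I,\varphi Z)\big],
\qquad \ell_\varphi=\rho L_{\mathrm{id}}+(1-\rho)L_\varphi .
\]
Here $\tilde\E$ means that, in the term of each constraint, the tags of its variables
are conditioned to be distinct. All random objects are built from $X$, so
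$\ell_\varphi$ is affine in $Y$.

\begin{lemma}\label{lem-round}
\begin{enumerate}
\item[(a)] There are $x:\cT\to\Sigma$ and $\varphi$ such that
$\E\,v(I,x\circ\tau)\geq\ell_\varphi(X)-O(\delta)\diam(I)$.
\item[(b)] For all $\varphi$ and $Y$, we have
$\ell_\varphi(Y)\geq\rho\,v(I^Y,\mathrm{id})+(1-\rho)\wor(I^Y)-O(\delta)\diam(I^Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first compare $\tilde\E$ with $\E$. For fixed tags, the probability that
$x\circ\tau$ gives prescribed symbols to $i_1,\ldots,i_r$ is an average of products
$s_1(i_1)\cdots s_r(i_r)$. It thus has norm at most $1$. Independent tags and distinct
tags both yield systems, and their laws differ by $O(1/M)$ in total variation. By
Lemma~\ref{lem-nuc}, replacing $\tilde\E$ with $\E$ changes the value of $x\circ\tau$ by
$O(\delta)\diam(I)$. In the same way, it changes the first term of $L_\varphi(Y)$ by
$O(\delta)\diam(I^Y)$.

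(a) Build an instance $\bar I$ on $\cT$ as follows. For each $c$ and each $k$-tuple of
types, it contains $P_c$, weighted by the probability under $\tilde\E$ that $J_c$
receives these types. Give this constraint the conditional expectation of
$\kappa X_c+Z_{J_c}$ as its measure, where $\kappa X_c$ is the image of $X_c$. The pair marginals are \eqref{eq-type}, so we
obtain a pseudo-solution $\bar X$. Moreover,
$v(\bar I^{\bar X},\varphi)=L_\varphi(X)$ and
$v(\bar I,x)=\tilde\E\,v(I,x\circ\tau)$. Take a best $x$ and a worst $\varphi$,
and use $\rho\leq\alpha_\cT$.

(b) Under $\E$, the first term of $L_\varphi(Y)$ is at least $\wor(I^Y)$. By
Lemma~\ref{lem-nuc}, applied to $I^Y$ and to $I$, it remains to prove two estimates.
The law of $\kappa$ differs from the point mass at the identity by a system of
norm $O(\delta)$, and $\|\tilde\E\,\varphi Z\|_*=O(\delta)$ for every $\varphi$. We write
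$C_{ij}=\E\,G_i^\top G_j/D$. This is $(1-\delta)O_i^\top O_j$ for $i\neq j$, and the
identity matrix for $i=j$. By \eqref{eq-GI}, its entries have norm at most $2$.

For the first estimate, expanding the law of $\kappa$ shows that it suffices to
bound $\|\E\prod_lh_{i_l}-1\|_*$. We have $h_i=h(G_i)$, where $h$ is
$D^{-1/2}$-Lipschitz and $\E h_i=1-O(D^{-1/2})$. Let
$G_i^s=\sqrt s\,G_i+\sqrt{1-s}\,N'_i$, with new independent Gaussian matrices
$N'_i$. Gaussian interpolation expresses $\frac{d}{ds}\E\prod_lh(G^s_{i_l})$ as
\[
\sum_{l<l'}\sum_{e,e'}C_{i_li_{l'}}(e,e')\,
\E\Big[\big\langle\nabla_eh(G^s_{i_l}),\nabla_{e'}h(G^s_{i_{l'}})\big\rangle
\prod_{l''\neq l,l'}h(G^s_{i_{l''}})\Big],
\]
where $\nabla_e$ is the gradient in column $e$. By \eqref{eq-GI}, this has norm
$O(1/D)$. At $s=0$ the factors are independent, and the estimate follows.

For the second estimate, fix the tags. Each entry of $\E\,\varphi Z$ is a
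combination of $O(1)$ terms $\E[z\Psi]$. Here $z$ is an entry of $z_{i_1}$ or of
$z_{i_1i_2}$, up to the order of the indices, and $\Psi=\prod_l\psi_l(i_l,G_{i_l})$
with $|\psi_l|\leq1$. We have $z_i=O(\delta)$. By \eqref{eq-GI}, up to a function of
norm $O(\delta)$, the matrix $z_{ij}$ equals $h_ih_jB_i(G_i^\top G_j/D-C_{ij})B_j$.
We absorb the $h_i$ and the entries of the $B_i$ into $\Psi$. Two Gaussian integrations
by parts give
\[
\E\Big[\Big(\frac{G_{i_1}^\top G_{i_2}}D-C_{i_1i_2}\Big)(b,b')\,\Psi\Big]
=\sum_{l,l',e,e'}C_{i_1i_l}(b,e)\,C_{i_2i_{l'}}(b',e')\,
\frac1D\sum_{d=1}^D\E\big[\partial_{l,d,e}\partial_{l',d,e'}\Psi\big],
\]
where $\partial_{l,d,e}$ is the derivative in $G_{i_l}(d,e)$, in the sense of distributions.

Given $\gamma$, the factors of $\Psi$ are independent, and we can integrate by
parts in the $N_i$. The vector $(\E[\partial_{l,d,e}\psi_l\mid\gamma])_{d\in[D]}$ has the
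coordinates $\delta^{-1/2}\E[\psi_lN_{i_l}(d,e)\mid\gamma]$. By Bessel's inequality, its length is at
most $\delta^{-1/2}$. By \eqref{eq-GI}, the terms with $l\neq l'$ therefore have norm
$O(1/(\delta D))$. For $l=l'$, the factor $\psi_l$ is replaced with
\[
\frac1{\delta D}\,\E\Big[\psi_l\sum_d\big(N_{i_l}(d,e)N_{i_l}(d,e')-\mathbf{1}[e=e']\big)
\ \Big|\ \gamma\Big],
\]
which is $O(1/(\delta\sqrt D))$ by Cauchy--Schwarz. Both bounds are $O(\delta)$.
\end{proof}

\subsection{Derived approximation guarantee}

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
We start with computability. Take $\rho=\alpha_\cT$, and apply both parts of
Lemma~\ref{lem-round} with $Y=X$ normalized. We obtain
\[
\alpha_\cT-O(\delta)\leq\alpha(\cL)\leq\alpha_\cT,
\]
with an effective constant. The functions $v(I^X,\cdot)$ that enter the definition of
$\alpha_\cT$ form a linear space on a finite domain. This space has an explicit algebraic spanning set,
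given by single constraints. So $\alpha_\cT$ is defined by a first-order formula over
the reals, and Tarski's decision procedure approximates it to any precision.

For the algorithm, fix a non-negative rational $\rho\in[\alpha(\cL)-\delta,\alpha(\cL)]$.
Let $\mathcal{Y}$ be the set of systems of probability distributions whose pair
marginals come from vectors as in Definition~\ref{def-pseudo}. This convex set is
defined by a semidefinite program of polynomial size. It contains the system $Y^*$
of an optimal solution, for which $v(I^{Y^*},\mathrm{id})=\opt(I)$ and $I^{Y^*}$ has
the same extreme values as $I$.

By \eqref{eq-exp}, each $\ell_\varphi-f_0$ is an affine function on $\mathcal{Y}$ whose
coefficients are at most $\mathrm{poly}(n)\diam(I)$. With high probability, polynomially many samples
therefore estimate it within $\delta\,\diam(I)$, uniformly on $\mathcal{Y}$. The same holds for
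$\E\,v(I,x\circ\tau)$. The coefficients $f_a$ in \eqref{eq-exp} also determine $\diam(I)$ up
to a polynomial factor, which is enough to set the step size below.

Run online projected gradient ascent on $\mathcal{Y}$ \cite{Z03}, with the projections computed to
inverse polynomial accuracy. In round $j$, with
the current point $X_j$, enumerate the constantly many pairs $(x,\varphi)$. Choose one that
maximizes the estimate of $\E\,v(I,x\circ\tau)-\ell_\varphi(X_j)$. Record the best of
polynomially many samples of $x\circ\tau$, and use the estimate $\ell^j$ of
$\ell_\varphi$ as the gain of the round. With high probability, Lemma~\ref{lem-round}(a)
shows that the recorded value is at least $\ell^j(X_j)-O(\delta)\diam(I)$.

After $R$ rounds, the average regret is at most $\mathrm{poly}(n)\diam(I)/\sqrt R$. For a
suitable polynomial $R$, the best recorded value is therefore at least
\[
\frac1R\sum_{j=1}^R\ell^j(Y^*)-O(\delta)\diam(I)
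\ \geq\ \rho\,\opt(I)+(1-\rho)\wor(I)-O(\delta)\diam(I),
\]
where the last step is Lemma~\ref{lem-round}(b). It remains to take $\delta$ small in
terms of $\varepsilon$.
\end{proof}

\section{Conclusions and future research directions}

{\bf\em Beyond shift invariance.} Under the randomized ETH, we have determined the
differential threshold of every shift-invariant linear family. Shift invariance is used
only once, to remove the common shift $\chi(\gamma')$ from the honest solution. We do not
know whether $\alpha(\cL)$ is also the threshold of the family of all $k$-ary functions.
For this family, Theorem~\ref{thm-main} gives the lower bound $\alpha(\cL)$, and the upper bound
inherited from $\mathsf{k\,CSP}(\cE_q)$.

\smallskip{\bf\em Weights and hypothesis.} The reduction produces weights of both signs,
so it does not cover positively weighted languages without literals. It also runs in
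subexponential time. This is inherent in the use of free games, whose value can be
approximated in quasi-polynomial time \cite{AIM14}. Whether
Theorem~\ref{thm-main}(i) follows from $\mathbf{NP}\not\subseteq\mathbf{BPP}$ remains
open.

\smallskip{\bf\em Explicit values.} The numbers $\alpha(\cL)$ are computable, but the
procedure is far from practical, and we give no closed form. In the setting of
Corollary~\ref{cor-avd}, finding the threshold amounts to finding the worst average differential
ratio, which is the question that \cite{CT24} approaches through combinatorial designs.

\end{document}
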